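\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{$\hfill\blacksquare$\vspace{4pt}}

\begin{document}

\title{The Multiuser Diversity Gain of Channel Memory in Downlinks with Low-Pass Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study opportunistic scheduling of $N$ downlink users whose channels are independent copies of a stationary Rayleigh fading process. The scheduler knows the fading statistics, but in each slot it hears only the fading coefficient of the user it has scheduled. We determine the optimal long-run throughput to first order for all low-pass Doppler spectra. This class is defined by an integral inequality and contains every mixture of Gauss--Markov, Clarke and static fading. Let $F$ be the distribution function of $\ln\min\{N,1/|\theta|\}$ when the frequency $\theta$ is drawn from the spectrum, let $\widehat F$ be its least concave majorant, and put $\Gamma=\int(\widehat F')^{1/2}$. At signal-to-noise ratio $\rho$, the optimal throughput is $(1+O(\ln\Gamma/\Gamma))\ln(1+\rho\Gamma^2)$ as $\Gamma\to\infty$, uniformly in $N$, $\rho$ and the spectrum. The upper bound covers all adaptive scheduling, estimation and rate adaptation policies. The lower bound is attained by a knockout tournament that transmits at a fixed rate and tolerates noisy feedback.

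Within this class, the formula tells exactly when multiuser diversity saturates, and exactly when channel memory recovers the throughput of perfect channel state information as $N\to\infty$. The boundary case for the latter is a $1/|\theta|$ spectrum.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A base station that knows the channels of $N$ Rayleigh fading users can serve the strongest one. This multiplies the signal-to-noise ratio (SNR) by about $\ln N$ \cite{Knopp}, \cite{VTL}. The gain requires fresh channel state information (CSI) about every user in every slot.

Ouyang, Murugesan, Eryilmaz and Shroff \cite{OMES} asked what channel memory can achieve when such information is absent. In their protocol the scheduler picks one user, estimates that user's channel, adapts its rate, and receives a report from that user at the end of the slot. They modeled each channel as a two-state Markov chain and derived a Whittle index policy. Their experiments, on a fading channel quantized to two levels, show a gain that grows with the memory.

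A two-state model limits the gain in advance, because no user can be better than the higher state. Multiuser diversity in Rayleigh fading comes from rare peaks, which have to be found before they pass. A two-state model also has a single time scale, whereas a fading channel may contain fast, slow and static components together. In this paper we keep the protocol of \cite{OMES}, remove the quantization and the Markov assumption, and compute the gain. Our contributions are the following.
\vspace{3pt}

\noindent$\bullet$ In Section~\ref{sec:gain} we define an explicit functional $\Gamma$ of the Doppler spectrum and of $N$. Theorem~\ref{thm:main} states that, for statistically identical users with a low-pass spectrum in the sense of~\eqref{eq:lowpass}, the optimal SNR gain is asymptotically $\Gamma^2$. The error terms are uniform over the class.

\noindent$\bullet$ In Section~\ref{sec:upper} we prove the upper bound for all policies. Its main step limits the value of adaptive search in a way that does not depend on the number of users.

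\noindent$\bullet$ In Section~\ref{sec:policy} we construct a matching policy. It selects users in rounds, first on the slow components of their channels and then on the faster ones.

\noindent$\bullet$ In Section~\ref{sec:perf} we draw the consequences for low-pass spectra. With a single coherence time $T$, the gain is asymptotically $\ln\min\{N,T\}$. With many time scales it can grow without bound even when no component is static, and it can equal the perfect-CSI gain. We give a necessary and sufficient condition for unbounded growth and another for reaching the perfect-CSI throughput. We also treat several classes of users.
\vspace{3pt}

Earlier work on this protocol concerns mainly two-state channels. It includes optimality of the greedy policy for identical positively correlated channels \cite{Ahmad}, indexability \cite{LiuZhao}, a $(2+\epsilon)$-approximation \cite{GMS}, and asymptotic optimality results for many users \cite{OES}. The closest results for Rayleigh fading assume independent fading blocks and optimize the training or feedback within a block. They find that the useful number of users \cite{RJ}, \cite{SED} or of subchannels \cite{BZ}, \cite{AH} is limited by the block length. Our single-time-scale case agrees with this, and holds against all adaptive policies under continuously varying fading. The scheduler of \cite{SCN} uses channel predictions but takes their quality as given. The bounds of \cite{GK}, \cite{MR} apply to bandits with general stationary arms, but do not identify the optimal gain for a given spectrum. We know of no earlier formula for this gain when the fading has several time scales.

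The functional $\Gamma$ is known in another setting. It is the ground state energy of the generalized random energy model of spin glasses \cite{Derrida}, \cite{BK}. We use no theorem about that model. Our policy borrows the ideas of elimination in rounds \cite{KKS} and of greedy selection over blocks of levels \cite{ABM}.

\section{System Model and Problem Statement}
\label{sec:model}

\subsection{Channel Model}
Time is slotted and there are $N\ge2$ users. Their fading coefficients $h_i[t]$ are independent copies of a stationary, circularly symmetric complex Gaussian process with unit variance. Its spectral measure $\mu$, the Doppler spectrum, is a probability measure on $(-\frac12,\frac12]$. With $e_t(\theta)=e^{2\pi\mathrm{j}t\theta}$, we write
\begin{equation*}
h_i[t]=\int e_t(\theta)\,dZ_i(\theta),
\end{equation*}
where $Z_i$ is a complex Gaussian random measure with $\E|Z_i(A)|^2=\mu(A)$. In slot $t$, user $i$ can receive at any rate up to $c(|h_i[t]|)$, where
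\begin{equation*}
c(x)=\ln(1+\rho x^2)
\end{equation*}
and $\rho>0$ is the SNR. A higher rate causes an outage and delivers nothing. By concavity of the logarithm,
\begin{equation}
c(x')\le (x'/x)^2\,c(x)\qquad\text{for }0<x\le x'.\label{eq:cscale}
\end{equation}

We call $\mu$ \emph{$\kappa$-low-pass} if it is the sum of a density $S$ and a possible atom at $\theta=0$, and
\begin{equation}
\int|\theta|^{1/2}S(\theta)^{3/2}\,d\theta\le\kappa.\label{eq:lowpass}
\end{equation}
The integral does not change when the frequency axis is rescaled, so the condition does not restrict the speed of the fading. The following spectra are $1$-low-pass.

\noindent$\bullet$ Every even density that is nonincreasing in $|\theta|$, since then $|\theta|S(\theta)\le\frac12$. This includes flat spectra and Gauss--Markov fading with positive correlation.

\noindent$\bullet$ Clarke's spectrum $S(\theta)=\pi^{-1}(f^2-\theta^2)^{-1/2}$ on $|\theta|<f\le\frac12$, for which the integral equals $\sqrt{2/\pi}$.

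\noindent$\bullet$ The atom at $0$, which is a static channel.

\noindent$\bullet$ Every mixture of these, because the integral is convex in $S$.

\subsection{Scheduling Model}
We use the protocol of \cite{OMES}. The scheduler knows $\mu$ and starts with no CSI. In slot $t\ge1$ it picks one user $I[t]$, using its past observations and private randomness. It may then apply any estimator and rate adapter to that user. The estimator's measurements depend only on $h_{I[t]}[t]$ and independent noise, and the delivered rate is at most $c(|h_{I[t]}[t]|)$. Transmitting at a preset rate without estimation is always allowed.

At the end of the slot the scheduler receives $h_{I[t]}[t]$ plus independent $\CN(0,\sigma^2)$ noise, where $\sigma\in[0,1]$ is known. The case $\sigma=0$ corresponds to the accurate feedback of \cite{OMES}. The other users report nothing.

\subsection{Formal Problem Statement}
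Let $\gamma[t]$ be the rate delivered in slot $t$. We seek the optimal throughput
\begin{equation*}
V=\sup_{\text{policies}}\ \liminf_{M\to\infty}\frac1M\sum_{t=1}^M\E\,\gamma[t].
\end{equation*}
With perfect CSI the throughput would be $V_{\rm CSI}=\E\,c(\max_i|h_i[0]|)$. For fixed $\rho$, this is $\ln(\rho\ln N)+o(1)$ as $N\to\infty$.

\section{The Effective Gain -- Structural Properties}
\label{sec:gain}

A component of frequency $\theta$ stays roughly constant for a time of order $1/|\theta|$. We define its \emph{level} as
\begin{equation*}
Y(\theta)=\ln\min\{N,1/|\theta|\}\in[\ln2,\ln N],
\end{equation*}
and regard $Y$ as a random variable under $\mu$. Let $F(y)=\mu(Y\le y)$, and let $\widehat F$ be the least concave majorant of $F$ on $[0,\infty)$. For $y>0$, let $w(y)$ be the square root of the left derivative of $\widehat F$ at $y$. We define
\begin{equation}
\Gamma=\Gamma(\mu,N)=\int_0^{\infty}w(y)\,dy.\label{eq:Gamma}
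\end{equation}
The function $w$ is nonincreasing and vanishes beyond $\ln N$. Since $F(y)\le y/\ln2$, we have $\widehat F(0)=0$, $w^2\le1/\ln2$ and $\int w^2=1$. It follows that $\ln2\le\Gamma^2\le\ln N$. Our main result is the following.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every $N\ge2$, $\rho>0$, $\sigma\in[0,1]$ and every $\kappa$-low-pass spectrum,
\begin{equation}
\Big(1-\frac2\Gamma\Big)c\big((\Gamma-C\ln(2+\Gamma))^+\big)\le V\le c(\Gamma+13+\kappa).\label{eq:main}
\end{equation}
Consequently, with another absolute constant $C'$,
\begin{equation}
1-\frac{C'\ln(2+\Gamma)}{\Gamma}\le\frac{V}{\ln(1+\rho\Gamma^2)}\le\Big(1+\frac{13+\kappa}{\Gamma}\Big)^2.\label{eq:ratio}
\end{equation}
The lower bounds hold for every spectral measure $\mu$.
\end{theorem}

The two sides of~\eqref{eq:main} are proved in Propositions~\ref{prop:upper} and~\ref{prop:lower}. Then~\eqref{eq:ratio} follows from~\eqref{eq:cscale}. The proofs use the next lemma, in which $u=1/w$ and $\E[X;A]$ means $\E[X\mathbf 1_A]$.

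\begin{lemma}
\label{lem:gamma}
For every $\mu$ and $N\ge2$:\\
(a) $Y$ can be coupled with a random variable $\widehat Y$ of density $w^2$ so that $\widehat Y\le Y$ and $w(\widehat Y)=w(Y)>0$ almost surely. Hence, for all $y\ge0$ and all nonincreasing $r\ge0$,
\begin{gather}
\E\,u(Y)=\Gamma,\qquad \E[u(Y)^2;Y\le y]\le y,\label{eq:u1}\\
\E[u(Y)r(Y)]\le\int_0^\infty w(y)r(y)\,dy.\label{eq:u2}
\end{gather}
(b) $\Gamma$ is the maximum of $\E\,\psi(Y)$ over all $\psi\ge0$ such that
\begin{equation}
\E[\psi(Y)^2;Y\le y]\le y\quad\text{for all }y\ge0.\label{eq:budget}
\end{equation}
(c) $\Gamma$ is within absolute constant factors of
\begin{equation}
\mathcal D_N=\int_0^{\ln N}\sqrt{\frac{\mu(|\theta|<e^{-y})}{y}}\,dy.\label{eq:dudley}
\end{equation}
\end{lemma}

\pf See Appendix~\ref{app:gamma}. \epf

\noindent\textbf{Remark:} Part (b) gives the intuition for the theorem. A component of power $m$ reaches amplitude $\psi m$ in about one user out of $e^{\psi^2m}$. The components of level at most $y$ are renewed within about $e^y$ slots, in which time at most $e^y$ users can be examined. This suggests the constraint~\eqref{eq:budget}, and $\Gamma$ is the largest total amplitude that it allows.

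For example, suppose that $Y=\ln T$ with probability $m$ and $Y=\ln N$ otherwise, where $2\le T<N$. If $\ln T\le m\ln N$, then
\begin{equation*}
\Gamma=\sqrt{m\ln T}+\sqrt{(1-m)\ln(N/T)}.
\end{equation*}
Otherwise $\Gamma=\sqrt{\ln N}$.
\vspace{3pt}

\noindent\textbf{Remark:} The upper bound needs some condition on $\mu$. Let $\mu$ be uniform on the multiples of $1/P$, for an integer $P\ge\ln N$. Then $\mu(|\theta|<e^{-y})\le2e^{-y}+1/P$, so $\Gamma$ is bounded by (c). But the channels have period $P$. With $\sigma=0$ they can be learned exactly in $NP$ slots, so $V=V_{\rm CSI}$.

\section{An Upper Bound for All Scheduling Policies}
\label{sec:upper}

In this section we take $\sigma=0$. This loses no generality, since a scheduler with exact reports can simulate the feedback noise and the estimator's measurements. Fix a policy and a horizon $M$. For a family of random variables $g_i[t]$ and a function $\phi$, write
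\begin{equation*}
\Eb\,\phi(g_I)=\frac1M\sum_{t=1}^M\E\,\phi(g_{I[t]}[t]).
\end{equation*}

\subsection{A Single Time Scale}
We first bound how large the scheduler can make a filtered version of the channel.

\begin{lemma}
\label{lem:single}
Let $G$ be a bounded measurable function and $g_i[t]=\int e_tG\,dZ_i$. Let $v>0$ satisfy $v\ge\int|G|^2d\mu$, and let $0<\lambda<1$. Then $\Eb\,e^{\lambda|g_I|^2/v}\le N/(1-\lambda)$. If the measure $|G|^2d\mu$ has a density bounded by $Bv$, then also
\begin{equation}
\Eb\,e^{\lambda|g_I|^2/v}\le\frac1{1-\lambda}+\frac{B}{(1-\lambda)^2}.\label{eq:single}
\end{equation}
\end{lemma}

\pf Rescale so that $v=1$, and let $v_0\le1$ be the variance of $g_i[t]$. Then
\begin{equation*}
X_0:=\E\,e^{\lambda|g_i[t]|^2}=\frac1{1-\lambda v_0}\le\frac1{1-\lambda}.
\end{equation*}
Summing over the users gives the first claim.

Let $\mathcal F_t$ be generated by the scheduler's randomness and the reports before slot $t$. For fixed randomness, whether the past schedule equals a given sequence is determined by the channel samples along that sequence. Hence the conditional law of $g_i[t]$ given $\mathcal F_t$ is the same as if the sampling times had been fixed in advance. It is complex Gaussian with variance $v_0-s_i[t]$, where $s_i[t]$ is the variance explained by the samples of user $i$ at those times.

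Put $X_i=\E[e^{\lambda|g_i[t]|^2}\mid\mathcal F_t]$. A nonzero conditional mean only increases this quantity, so
\begin{equation*}
X_i\ge\frac1{1-\lambda v_0+\lambda s_i[t]}\ge X_0-X_0^2s_i[t].
\end{equation*}
Since $\E X_i=X_0$, this lower bound also controls the upward deviations:
\begin{equation*}
\E(X_i-X_0)^+=\E(X_0-X_i)^+\le X_0^2\,\E s_i[t].
\end{equation*}
The choice $I[t]$ is $\mathcal F_t$-measurable. Therefore
\begin{equation}
\E\,e^{\lambda|g_{I[t]}[t]|^2}=\E X_{I[t]}\le X_0+X_0^2\sum_{i=1}^N\E s_i[t].\label{eq:perslot}
\end{equation}

Now fix the schedule up to slot $M$, and let user $i$ appear in it $M_i$ times. Its samples span a space of dimension at most $M_i$. If $\{\zeta_l\}$ is an orthonormal basis of this space, then $s_i[t]\le\sum_l|\langle g_i[t],\zeta_l\rangle|^2$. The covariance matrix of $g_i[1],\dots,g_i[M]$ has norm at most $B$, so $\sum_t|\langle g_i[t],\zeta_l\rangle|^2\le B$ for each $l$. Thus, for every schedule,
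\begin{equation*}
\sum_{t=1}^M\sum_{i=1}^Ns_i[t]\le B\sum_iM_i=BM.
\end{equation*}
Averaging~\eqref{eq:perslot} over $t$ gives~\eqref{eq:single}. \epf

\subsection{All Time Scales}
We now write the channel as an average of filtered versions and apply Lemma~\ref{lem:single} to each.

\begin{proposition}
\label{prop:upper}
If $\mu$ is $\kappa$-low-pass, then for every policy and every horizon,
\begin{equation}
\ln\Eb\,e^{|h_I|}\le\Gamma+12+\kappa.\label{eq:expbound}
\end{equation}
Consequently $V\le c(\Gamma+13+\kappa)$.
\end{proposition}

\pf Let $\chi(\theta)=\max\{1,|\theta|S(\theta)\}$, with $\chi(0)=1$, and put
\begin{equation*}
W(\theta)=\min\{w(Y(\theta)),\chi(\theta)^{-1/2}\}.
\end{equation*}
Then $0<W\le1$ holds $\mu$-almost everywhere. By~\eqref{eq:u1} and~\eqref{eq:lowpass}, $\int W^{-1}d\mu\le\Gamma+1+\kappa$. For $0<a<1$, define
\begin{gather*}
G_a=W^{-1}\mathbf 1\{W>a\},\qquad v_a=1+\int G_a^2\,d\mu,\\
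\ell_a=\sup\{y:w(y)>a\},
\end{gather*}
with $\sup\emptyset=0$. By Fubini's theorem and $\int w^2=1$,
\begin{equation}
\int_0^1v_a\,da\le\Gamma+2+\kappa,\quad\int_0^1\ell_a\,da\le\Gamma,\quad a^2\ell_a\le1.\label{eq:layers}
\end{equation}

Let $g^a_i[t]=\int e_tG_a\,dZ_i$, in a version that is jointly measurable in $a$. Since $\int_0^1G_a\,da=1$, we have $h_i[t]=\int_0^1g_i^a[t]\,da$ almost surely. Hence
\begin{equation}
|h_i[t]|\le\int_0^1\Big(\frac{v_a}2+\frac{|g_i^a[t]|^2}{2v_a}\Big)da.\label{eq:split}
\end{equation}

Apply Lemma~\ref{lem:single} to $G_a$ with $v=v_a$ and $\lambda=1-a^2/2$. If $\ell_a\ge\ln N$, we use its first bound with $N\le e^{\ell_a}$. If $\ell_a<\ln N$, then $W>a$ implies $|\theta|\ge e^{-\ell_a}$ and $|\theta|S(\theta)<a^{-2}$. So $G_a^2d\mu$ has a density bounded by $a^{-4}e^{\ell_a}$, and we use~\eqref{eq:single} with this value of $B$. In both cases
\begin{equation*}
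\Eb\,e^{\lambda|g^a_I|^2/v_a}\le6a^{-8}e^{\ell_a}.
\end{equation*}
We have $1/(2\lambda)\le1$ and $1/\lambda\le1+a^2$. Jensen's inequality and $a^2\ell_a\le1$ then give
\begin{equation*}
\ln\Eb\,e^{|g^a_I|^2/(2v_a)}\le\frac{\ell_a}2+\frac12+\ln6+8\ln\frac1a.
\end{equation*}
By H\"older's inequality, $\ln\Eb\exp(\int_0^1X_a\,da)\le\int_0^1\ln\Eb\,e^{X_a}da$ for any nonnegative family $X_a$. With~\eqref{eq:layers} and~\eqref{eq:split}, this yields
\begin{equation*}
\ln\Eb\,e^{|h_I|}\le\frac{\Gamma+2+\kappa}2+\frac\Gamma2+\frac12+\ln6+8,
\end{equation*}
which implies~\eqref{eq:expbound}.

The function $x\mapsto\ln^2(e+x)$ is concave for $x\ge0$. Therefore
\begin{equation*}
\Eb|h_I|^2\le\ln^2\big(e+\Eb\,e^{|h_I|}\big)\le(\Gamma+13+\kappa)^2.
\end{equation*}
The average delivered rate is at most $\Eb\,c(|h_I|)\le\ln(1+\rho\,\Eb|h_I|^2)$, and the bound on $V$ follows. \epf

\section{The Tournament Policy}
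\label{sec:policy}

In this section $\mu$ is arbitrary. We assume $\Gamma\ge100$, since otherwise the lower bound in~\eqref{eq:main} is zero once $C$ is large. We write $\Lambda=\ln\Gamma$.

\subsection{Design of the Rounds}
For a shift $U\in[0,1]$, define
\begin{equation*}
y_k=\Lambda(k+U)^2,\quad p_k=\lceil\Gamma\rceil(k+1)^2,\quad\Delta_k=33\ln p_k.
\end{equation*}
Note that $\sum_{k\ge1}1/p_k\le1/\Gamma$. Let $K$ be the largest $k$ with $y_k<\ln N$. We have $K\ge1$, because $y_1\le4\Lambda<\Gamma^2$. For $1\le k\le K$, put
\begin{gather*}
m_k=\mu(y_k<Y\le y_{k+1}),\quad\eta_k=\mu(y_k<Y\le y_k+\Delta_k),\\
d_k=(m_k-4\eta_k)^+.
\end{gather*}
Round $k$ will select users on the band of power $m_k$. The power $\eta_k$ lies at the fast edge of this band and may change before the round is replayed. Thus $d_k$ is the power on which the round can rely.

Let $\mathsf m(b)$ be the expected maximum of $b$ independent $\mathcal N(0,\frac12)$ variables, so that $\mathsf m(1)=0$. The next lemma chooses the number $b_k$ of users in each group of round $k$.

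\begin{lemma}
\label{lem:design}
There are a shift $U$ and positive integers $b_1,\dots,b_K$ such that:\\
(i) $n_k:=b_1\cdots b_k\le e^{y_k}$ for all $k\le K$;\\
(ii) $b_k=1$ whenever $\sqrt{d_k}<3p_k^{-2}$;\\
(iii) for an absolute constant $C_0$,
\begin{equation*}
\sum_{k=1}^K\mathsf m(b_k)\big(\sqrt{d_k}-3p_k^{-2}\big)\ge\Gamma-C_0\Lambda.
\end{equation*}
\end{lemma}

\pf See Appendix~\ref{app:design}. \epf

Fix these parameters and put $n_0=1$. By (i), $n_K\le N$.

Each round needs a sparse sampling pattern that averages out the faster components. Let $R_k=p_k^{14}$. There is a set $\mathcal S_k\subset\{0,\dots,R_k\lceil e^{y_k}\rceil-1\}$ of size $R_k$ such that $\Phi_k=R_k^{-1}\sum_{s\in\mathcal S_k}e_s$ satisfies
\begin{equation}
\int_{|\theta|\ge e^{-y_k}}|\Phi_k|^2\,d\mu\le p_k^{-13}.\label{eq:pattern}
\end{equation}
To see this, draw the set uniformly at random. For $|\theta|\ge e^{-y_k}$, the mean of $\Phi_k(\theta)$ is a normalized geometric sum of modulus at most $1/(2R_k)$, and its variance is at most $1/R_k$. So the expected value of the integral is at most $2/R_k\le p_k^{-13}$.

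We can also choose $n_k$ offsets in $\{0,\dots,n_kR_k^2-1\}$ that give disjoint translates of $\mathcal S_k$, because each chosen offset excludes at most $R_k^2$ values. These translates fit into a training period of $\tau_k=2R_k^2\lceil e^{y_k}\rceil$ slots.
\vspace{5pt}

\noindent\textbf{Tournament Policy:} \emph{A frame of order $k$ acts on an ordered list of $n_k$ users and lasts $D_k$ slots. A frame of order $0$ is one data slot, in which its single user is served at the fixed rate}
\begin{equation}
c\big((\Gamma-C_0\Lambda-\sqrt\Lambda)^+\big).\label{eq:rate}
\end{equation}
\emph{A frame of order $k\ge1$ has four steps.}

\emph{(1) Training. During $\tau_k$ slots, the user in position $j$ is scheduled on the $j$th translate of $\mathcal S_k$. The remaining training slots are assigned arbitrarily. Each user's reports on its translate are averaged, and independent $\CN(0,p_k^{-4}-\sigma^2/R_k)$ noise is added. Call the result $A_k$.}

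\emph{(2) Scoring. Each user on the list already has values $A_{k+1},\dots,A_K$ from the enclosing frames. Let $\xi_k$ be the error of the best linear estimate of $A_k$ from these values, scaled to unit variance. The estimate and the scaling use the prior covariances at the sampling times. The user's score is $\re\xi_k$.}

\emph{(3) Selection. The list is cut into consecutive groups of $b_k$ users, and the highest score in each group wins.}

\emph{(4) Recursion. The $n_{k-1}$ winners, in order, form the list for $\lceil p_k\tau_k/D_{k-1}\rceil$ consecutive frames of order $k-1$.}

\emph{The policy repeats frames of order $K$ on users $1,\dots,n_K$.}
\vspace{5pt}

The frame lengths satisfy $p_k\tau_k\le D_k\le(p_k+1)\tau_k+D_{k-1}$. The first inequality shows that the fraction of data slots is
\begin{equation}
\prod_{k=1}^K\Big(1-\frac{\tau_k}{D_k}\Big)\ge1-\frac1\Gamma.\label{eq:fraction}
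\end{equation}
The second gives
\begin{equation}
D_k\le1+k(p_k+1)\tau_k\le p_k^2\tau_k\le4p_k^{30}e^{y_k}.\label{eq:length}
\end{equation}

\subsection{Throughput of the Policy}
Fix a data slot $t$. Its enclosing frames occupy deterministic time intervals. Each user $i\le n_K$ also has a deterministic position in each of them, provided that it gets that far. We may therefore define $A_1,\dots,A_K$ and $\xi_1,\dots,\xi_K$ for every user, as the values it would obtain if it were not eliminated. These are fixed linear functions of that user's channel and noises. The $\xi_k$ come from Gram--Schmidt orthogonalization, so they are independent $\CN(0,1)$ variables, across both rounds and users. For each user,
\begin{equation}
h_i[t]=\sum_{k=1}^K\alpha_k\xi_k+\alpha_0\xi_0,\qquad\sum_{k=0}^K|\alpha_k|^2=1,\label{eq:expansion}
\end{equation}
where $\xi_0$ is a further independent $\CN(0,1)$ variable. The coefficients are deterministic and may depend on $i$ and $t$.

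\begin{lemma}
\label{lem:score}
If $1\le k\le K$ and $\sqrt{d_k}\ge3p_k^{-2}$, then $\re\alpha_k\ge\sqrt{d_k}-3p_k^{-2}$ for every user $i\le n_K$ and every data slot.
\end{lemma}

\pf See Appendix~\ref{app:score}. \epf

\begin{proposition}
\label{prop:lower}
For every $\mu$ with $\Gamma\ge100$ and every $\sigma\in[0,1]$, the tournament policy has throughput at least
\begin{equation*}
(1-2/\Gamma)\,c\big((\Gamma-(C_0+1)\ln\Gamma)^+\big).
\end{equation*}
\end{proposition}

\pf Fix a data slot $t$ and a user $i\le n_K$. In round $k$, this user would meet $b_k-1$ opponents. They are the winners of parts of the bracket that do not contain $i$, and these parts are disjoint for different opponents and different $k$. The identity of each opponent depends only on scores of order greater than $k$. Hence the opponents' scores are independent $\mathcal N(0,\frac12)$ variables, independent of all variables of user $i$.

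The event $I[t]=i$ says that $i$ beats all of these opponents. Conditionally on it, the variables $\re\xi_k$, $k\ge1$, remain independent, and $\re\xi_k$ has the law of the maximum of $b_k$ independent $\mathcal N(0,\frac12)$ variables. The variables $\im\xi_k$ and $\xi_0$ are unaffected. By~\eqref{eq:expansion} and Lemmas~\ref{lem:design} and~\ref{lem:score},
\begin{equation*}
\E\big[\re h_i[t]\,\big|\,I[t]=i\big]=\sum_{k=1}^K\mathsf m(b_k)\re\alpha_k\ge\Gamma-C_0\Lambda.
\end{equation*}

A maximum is a $1$-Lipschitz function, and $\sum|\alpha_k|^2=1$. So the conditional law of $\re h_i[t]$ is that of a $1$-Lipschitz function of independent $\mathcal N(0,\frac12)$ variables. Such a function falls more than $x$ below its mean with probability at most $e^{-x^2}$ \cite[Theorem 5.6]{BLM}. Taking $x=\sqrt\Lambda$, the rate~\eqref{eq:rate} causes an outage with probability at most $1/\Gamma$. Together with~\eqref{eq:fraction} and $\sqrt\Lambda\le\Lambda$, this proves the proposition. \epf

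This completes the proof of Theorem~\ref{thm:main}.
\vspace{3pt}

\noindent\textbf{Remark:} The upper bound allows exact feedback and free, perfect estimation of the scheduled user. The tournament needs no estimator and works with feedback at $0$~dB. So neither resource affects the first-order gain. Since Proposition~\ref{prop:upper} holds for every horizon, it also bounds the discounted throughput of \cite{OMES}, multiplied by $1-\beta$, for every discount factor $\beta$. Proposition~\ref{prop:lower} applies to that criterion in the limit $\beta\to1$.

\section{Performance Analysis}
\label{sec:perf}

\subsection{A Single Coherence Time}

\begin{proposition}
\label{prop:onescale}
Let $T\ge2$. Suppose that the fading is Gauss--Markov with one-slot correlation $1-1/T$, or has Clarke's spectrum with $f=1/T$. Then, uniformly in $\rho$ as $\min\{N,T\}\to\infty$,
\begin{equation*}
V=(1+o(1))\ln\big(1+\rho\ln\min\{N,T\}\big).
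\end{equation*}
\end{proposition}

\pf The Gauss--Markov density is at most $\min\{2T,1/(4T\theta^2)\}$. Hence, for all $x>0$,
\begin{equation*}
\mu(|\theta|<x/T)\le4x,\qquad\mu(|\theta|>x/T)\le1/x.
\end{equation*}
Clarke's spectrum satisfies the same bounds. Put $L=\ln\min\{N,T\}$ and $y=L-\ln L$. The function $\psi=\sqrt y\,\mathbf 1\{Y\ge y\}$ satisfies~\eqref{eq:budget}, so $\Gamma\ge\sqrt y\,(1-1/L)$.

Next put $y'=L+2\ln L$. Then $\mu(Y>y'+j)\le4e^{-j}/L^2$ for $j\ge0$. By~\eqref{eq:u1} and the Cauchy--Schwarz inequality,
\begin{equation*}
\Gamma\le\sqrt{y'}+\frac2L\sum_{j\ge0}\sqrt{(y'+j+1)e^{-j}}.
\end{equation*}
Thus $\Gamma^2=L+O(\ln L)$. The claim follows from~\eqref{eq:ratio} and~\eqref{eq:cscale}. \epf

\subsection{When Memory Replaces Perfect CSI}

\begin{proposition}
\label{prop:full}
Fix $\rho$ and $\kappa$. For each $N$, let $\mu_N$ be a $\kappa$-low-pass spectrum, and put
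\begin{equation*}
\delta_N=\sup_{0\le x<1}\big[\mu_N(|\theta|\ge N^{-x})-x\big].
\end{equation*}
Then
\begin{equation}
(1-\delta_N)^2\le\frac{\Gamma^2}{\ln N}\le1-\delta_N^2.\label{eq:hellinger}
\end{equation}
Moreover, $V_{\rm CSI}-V\to0$ as $N\to\infty$ if and only if $\delta_N\to0$.
\end{proposition}

\pf Let $L=\ln N$. Then $\delta_N$ is the supremum of $F(y)-y/L$ over $[0,L]$. It is also the supremum of $\widehat F(y)-y/L$, because $y/L+\delta_N$ is a concave majorant of $F$. Since $w$ is nonincreasing, $\delta_N$ is therefore the total variation distance between the densities $f_1=w^2$ and $f_2=1/L$ on $[0,L]$. Also $\int\sqrt{f_1f_2}=\Gamma/\sqrt L$. Now~\eqref{eq:hellinger} follows from
\begin{equation*}
\textstyle\big(\int f_1\wedge f_2\big)^2\le\big(\int\sqrt{f_1f_2}\big)^2\le\int f_1\wedge f_2\,\int f_1\vee f_2.
\end{equation*}

If $\delta_N\to0$, then $\Gamma^2\sim\ln N$, and~\eqref{eq:main} gives $V=\ln(\rho\ln N)+o(1)$. If $\delta_N\ge\delta$ along a subsequence, where $0<\delta<1$, then~\eqref{eq:main} gives $V_{\rm CSI}-V\ge-\ln(1-\delta^2)-o(1)$ along it. \epf

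For example, the spectrum proportional to $1/|\theta|$ on $1/N\le|\theta|\le\frac12$ is $1$-low-pass for $N\ge4$ and has $\delta_N=0$. A fraction of about $1-\epsilon$ of its power varies on time scales shorter than $N^{1-\epsilon}$ slots. In that time only a vanishing fraction of the users can be heard. The scheduler nevertheless obtains the perfect-CSI throughput in the limit.

\subsection{When Multiuser Diversity Saturates}

\begin{proposition}
\label{prop:saturate}
Fix $\rho$ and a $\kappa$-low-pass spectrum $\mu$. Then $V=2\ln\mathcal D_N+O(1)$ as $N\to\infty$. In particular, $V$ is bounded in $N$ if and only if
\begin{equation*}
\int_1^\infty\sqrt{\frac{\mu(|\theta|<e^{-y})}{y}}\,dy<\infty.
\end{equation*}
\end{proposition}

\pf By~\eqref{eq:main} and $\Gamma^2\ge\ln2$, we have $V=2\ln\Gamma+O(1)$. Now apply Lemma~\ref{lem:gamma}(c). \epf

The integral has the form of Dudley's entropy integral for Gaussian processes \cite{Dudley}, with low frequencies in the role of high ones. As an example, let $\mu$ be symmetric with $\mu(|\theta|<e^{-y})=y^{-s}$ for $y\ge1$, where $s>0$. It has no static component, and it is low-pass because $|\theta|S(\theta)\le s/2$. The throughput is bounded if $s>1$. It is $2\ln\ln\ln N+O(1)$ if $s=1$, and $(1-s)\ln\ln N+O(1)$ if $s<1$.

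\subsection{Non-identical Users}

\begin{proposition}
\label{prop:classes}
Suppose that there are $J$ classes of independent users. Class $j$ has $N_j\ge2$ users, SNR $\rho_j$ and a $\kappa$-low-pass spectrum $\mu_j$. Put $\Gamma_j=\Gamma(\mu_j,N_j)$, $\Gamma_*=\min_j\Gamma_j$ and $V_0=\max_j\ln(1+\rho_j\Gamma_j^2)$. Then
\begin{equation*}
1-\frac{C'\ln(2+\Gamma_*)}{\Gamma_*}\le\frac V{V_0}\le\Big(1+\frac{13+\kappa+\ln J}{\Gamma_*}\Big)^2.
\end{equation*}
\end{proposition}

\pf For the lower bound, serve only a class that attains $V_0$, and use that $\ln(2+x)/x$ is decreasing.

For the upper bound, note that any policy induces a policy for class $j$ alone. The induced policy simulates the other classes, and schedules an arbitrary user whenever a simulated one is chosen. Let $X=(|h_I|-\Gamma_j)^+$, where $j$ is the class of the scheduled user. Applying~\eqref{eq:expbound} to each induced policy gives $\Eb\,e^X\le1+Je^{12+\kappa}$. As in Proposition~\ref{prop:upper}, this implies $\Eb X^2\le(13+\kappa+\ln J)^2$. By~\eqref{eq:cscale}, the delivered rate is at most $V_0(1+X/\Gamma_*)^2$, and the claim follows. \epf

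\section{Conclusion}

For independent users with a common low-pass Rayleigh fading law, and feedback from the scheduled user only, channel memory yields an SNR gain that is asymptotically $\Gamma^2$. The gain depends on how the fading power is spread over the logarithm of the time scale, through the concave majorant of that distribution. A tournament whose rounds are replayed at different speeds attains it.

The result is a scaling law, like the classical $\ln N$ law. We have not optimized the constants, and the error terms are not small at practical values of $N$. Two questions remain open: the gain for spectra that are not low-pass, and whether the same gain can be reached when users report only an amplitude or an acknowledgment bit.

\appendices

\section{Proof of Lemma~\ref{lem:gamma}}
\label{app:gamma}

(a) Let $p$ be uniform on $(0,1)$. Put $\widehat Y=\widehat F^{-1}(p)$ and $Y=\inf\{y:F(y)\ge p\}$. These have the required laws, and $\widehat Y\le Y$ because $F\le\widehat F$.

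Suppose that $\widehat Y<Y$. The chord of $\widehat F$ over $[\widehat Y,Y]$ is at least $p$, while $F<p$ on $[\widehat Y,Y)$. Replacing $\widehat F$ by this chord gives another concave majorant of $F$. By minimality, $\widehat F$ is affine on the interval. Hence $w(Y)=w(\widehat Y)$ unless $\widehat Y$ is one of the countably many corners of $\widehat F$, which has probability zero. Also $w(\widehat Y)>0$ almost surely, since $\widehat Y$ has density $w^2$.

It follows that $\E\,u(Y)=\E\,u(\widehat Y)=\Gamma$. Likewise, $\E[u(Y)^2;Y\le y]\le\E[u(\widehat Y)^2;\widehat Y\le y]\le y$, and $\E[u(Y)r(Y)]\le\E[u(\widehat Y)r(\widehat Y)]=\int wr$.
\vspace{3pt}

(b) By (a), $\psi=u$ satisfies~\eqref{eq:budget} and attains $\Gamma$. Let $\psi$ be any function satisfying~\eqref{eq:budget}. With $\ell_a=\sup\{y:w(y)>a\}$,
\begin{align*}
\E[\psi(Y)^2w(Y)]&=\int_0^\infty\E[\psi(Y)^2;w(Y)>a]\,da\\
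&\le\int_0^\infty\ell_a\,da=\Gamma.
\end{align*}
By the Cauchy--Schwarz inequality, $(\E\,\psi(Y))^2\le\Gamma\,\E\,u(Y)=\Gamma^2$.
\vspace{3pt}

(c) For $l\in\mathbb Z$, let $\nu_l=\mu(2^l<Y\le2^{l+1})$, and put $\Sigma=\sum_l\sqrt{2^l\nu_l}$. By~\eqref{eq:u1} and the Cauchy--Schwarz inequality on each interval, $\Gamma\le\sqrt2\,\Sigma$. Conversely, let $\psi=\sqrt{2^{l-1}/\nu_l}$ on each interval with $\nu_l>0$. This function satisfies~\eqref{eq:budget}, so $\Gamma\ge\Sigma/\sqrt2$.

The integral $\mathcal D_N=\int_0^\infty\sqrt{\mu(Y>y)/y}\,dy$ is within constant factors of $\sum_l\sqrt{2^l\mu(Y>2^l)}$. This sum is at least $\Sigma$, and at most $\sum_l\sum_{j\ge l}\sqrt{2^l\nu_j}=\Sigma/(1-2^{-1/2})$. \epf

\section{Proof of Lemma~\ref{lem:design}}
\label{app:design}

All constants in this appendix, including those in $O(\cdot)$, are absolute. We begin with three estimates.

First, $\mathsf m(b)^2=\ln b-\frac12\ln\ln b+O(1)$ for $b\ge3$ \cite[Section 28.6]{Cramer}. Hence there is $C_1\ge3$ such that, for all $q\ge0$,
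\begin{equation}
b\ge C_1(1+q)e^q\quad\Longrightarrow\quad\mathsf m(b)\ge\sqrt q.\label{eq:max}
\end{equation}
Second, by considering $s\le\Gamma$ and $s>\Gamma$ separately,
\begin{equation}
\frac{\Lambda+\ln s}{\Lambda s}\le\frac2s+\frac1\Gamma\qquad\text{for }s\ge1.\label{eq:logs}
\end{equation}
Third, let $r(y)=\min\{1,\sqrt{\Lambda/y}\}$ and $\mathcal J=\int wr$. Split this integral at $\Lambda\Gamma^2$. Use the Cauchy--Schwarz inequality below that point and $r\le1/\Gamma$ above it. This gives
\begin{equation}
\mathcal J\le\sqrt{\Lambda+2\Lambda^2}+1\le3\Lambda.\label{eq:J}
\end{equation}

We now define the group sizes for an arbitrary shift $U$. Let $\epsilon_k=\min\{1,C_2(1/k+1/\Gamma)\}$, with $C_2$ chosen below, and put
\begin{equation*}
q_k=(1-\epsilon_k)^2u(y_k)^2d_k.
\end{equation*}
If $m_k>0$, then $u(y_k)$ is finite by Lemma~\ref{lem:gamma}(a). If $m_k=0$, we set $q_k=0$ and omit $k$ from all sums involving $u(y_k)$. Let
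\begin{equation*}
b_k=\lceil C_1(1+q_k)e^{q_k}\rceil\quad\text{if }\epsilon_k<1\text{ and }\sqrt{d_k}\ge3p_k^{-2},
\end{equation*}
and let $b_k=1$ otherwise. Then (ii) holds.
\vspace{4pt}

\noindent\emph{Proof of (i).} The function $u$ is nondecreasing, the sequence $\epsilon_k$ is nonincreasing, and $d_j\le m_j$. By~\eqref{eq:u1},
\begin{equation}
\sum_{j\le k}q_j\le(1-\epsilon_k)\E[u(Y)^2;Y\le y_{k+1}]\le(1-\epsilon_k)y_{k+1}.\label{eq:sumq}
\end{equation}
If $\epsilon_k=1$, then $n_k=1$. Otherwise,
\begin{equation*}
\ln n_k\le(1-\epsilon_k)y_{k+1}+k\ln\big(2C_1(1+y_{k+1})\big).
\end{equation*}
The right side is at most $y_k$ provided that
\begin{equation*}
\epsilon_k\ge\frac{y_{k+1}-y_k}{y_{k+1}}+\frac{k\ln(2C_1(1+y_{k+1}))}{y_{k+1}}.
\end{equation*}
The first fraction is at most $2/k$. Since $\Lambda k^2\le y_{k+1}\le9\Lambda k^2$, the second is $O(1/k+1/\Gamma)$ by~\eqref{eq:logs}. A sufficiently large $C_2$ therefore gives (i).
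\vspace{4pt}

\noindent\emph{Proof of (iii).} For every $k$,
\begin{equation*}
\mathsf m(b_k)\big(\sqrt{d_k}-3p_k^{-2}\big)\ge\sqrt{q_k}\big(\sqrt{d_k}-3p_k^{-2}\big).
\end{equation*}
If $b_k>1$, this follows from~\eqref{eq:max}. If $b_k=1$, the left side is zero and the right side is not positive. By~\eqref{eq:sumq}, $q_k\le y_{k+1}\le p_k$, so $3\sum_k\sqrt{q_k}\,p_k^{-2}\le1$. Also $\sqrt{q_kd_k}=(1-\epsilon_k)u(y_k)d_k$. Hence the sum in (iii) is at least $T_1-T_2-4T_3-1$, where
\begin{gather*}
T_1=\sum_ku(y_k)m_k,\qquad T_2=\sum_k\epsilon_ku(y_k)m_k,\\
T_3=\sum_ku(y_k)\eta_k.
\end{gather*}

$\bullet$ We have $T_1=\E\,\phi(Y)$, where $\phi=0$ on $[0,y_1]$ and $\phi=u(y_k)$ on $(y_k,y_{k+1}]$. This function is nondecreasing, so $T_1\ge\E\,\phi(\widehat Y)$. Using $w^2/w(y_k)\ge2w-w(y_k)$ on each interval where $w(y_k)>0$, we get
\begin{equation*}
T_1\ge2\int_{y_1}^\infty w-\sum_{k=1}^Kw(y_k)(y_{k+1}-y_k).
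\end{equation*}
On $[0,y_1]$ we have $r\ge\frac12$, so the integral is at least $\Gamma-2\mathcal J$. Next, $y_{k+1}-y_k\le(1+2/k)(y_k-y_{k-1})$, and $1/k\le2r(y)$ for $y\le y_k$. Since $w$ is nonincreasing, the $k$th term of the sum is at most $\int_{y_{k-1}}^{y_k}w(1+4r)$. The whole sum is thus at most $\Gamma+4\mathcal J$, and $T_1\ge\Gamma-8\mathcal J$.
\vspace{3pt}

$\bullet$ If $y_k<Y\le y_{k+1}$, then $u(y_k)\le u(Y)$ and $1/k\le3r(Y)$. By~\eqref{eq:u1} and~\eqref{eq:u2},
\begin{equation*}
T_2\le C_2\,\E\big[u(Y)(3r(Y)+1/\Gamma)\big]\le C_2(3\mathcal J+1).
\end{equation*}

$\bullet$ Let $\mathcal N_U(y)$ be the number of $k\ge1$ with $y_k<y\le y_k+\Delta_k$. Then $T_3\le\E[u(Y)\mathcal N_U(Y)]$. The average of $\mathcal N_U(y)$ over $U\in[0,1]$ is the Lebesgue measure of
\begin{equation*}
\{s\ge1:\ \Lambda s^2<y\le\Lambda s^2+\Delta_{\lfloor s\rfloor}\}.
\end{equation*}
Put $s_y=\sqrt{y/\Lambda}$. The set is empty if $s_y\le1$. Otherwise each of its points satisfies
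\begin{equation*}
0<s_y-s\le\frac{\Delta_{\lfloor s\rfloor}}{\Lambda s_y}=O\Big(\frac{\Lambda+\ln s_y}{\Lambda s_y}\Big).
\end{equation*}
By~\eqref{eq:logs}, the measure is $O(r(y)+1/\Gamma)$. By~\eqref{eq:u1} and~\eqref{eq:u2}, the average of $T_3$ over $U$ is $O(\mathcal J+1)$. We choose $U$ so that $T_3$ is at most this average.
\vspace{3pt}

The three bounds and~\eqref{eq:J} give $T_1-T_2-4T_3-1\ge\Gamma-O(\Lambda)$. \epf

\section{Proof of Lemma~\ref{lem:score}}
\label{app:score}

Fix the user and the slot $t$, and drop the user index. We use the inner product $\langle X,X'\rangle=\E[X\overline{X'}]$, so that $\alpha_k=\langle h[t],\xi_k\rangle$. Let $P_k$ be the orthogonal projection onto the span of $A_k,\dots,A_K$, with $P_{K+1}=0$. Define the ideal low-pass components
\begin{equation*}
H_k=\int_{Y>y_k}e_t\,dZ.
\end{equation*}
Then $H_{K+1}=0$. For $k\le K$, the set $\{Y\le y_k\}$ equals $\{|\theta|\ge e^{-y_k}\}$.
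\vspace{4pt}

(1) \emph{$A_k$ is close to $H_k$.} We can write $A_k=\int e_t\Psi_k\,dZ+\omega_k$. Here $\Psi_k$ is the average of $e_{s-t}$ over the user's training slots $s$, and the noises $\omega_k\sim\CN(0,p_k^{-4})$ are independent of each other and of $Z$. We have $|\Psi_k|=|\Phi_k|\le1$. The training slots lie in the same frame as $t$, so $|1-\Psi_k(\theta)|\le2\pi|\theta|D_k$.

If $Y>y_k+\Delta_k$, then $|\theta|<e^{-y_k}p_k^{-33}$, and~\eqref{eq:length} gives $|1-\Psi_k|\le8\pi p_k^{-3}\le p_k^{-2}$. On $\{y_k<Y\le y_k+\Delta_k\}$ we use $|1-\Psi_k|\le2$. On $\{Y\le y_k\}$ we use~\eqref{eq:pattern}. Adding the noise variance,
\begin{equation}
\|H_k-A_k\|^2\le4\eta_k+3p_k^{-4}.\label{eq:close}
\end{equation}

(2) \emph{Faster components are almost invisible.} Let $X=\int_Ee_t\,dZ$, where $E\subset\{Y\le y_k\}$. By~\eqref{eq:pattern} and the Cauchy--Schwarz inequality, $|\langle X,A_j\rangle|^2\le p_j^{-13}$ for $k\le j\le K$. Because of the noises, the covariance matrix of $A_k,\dots,A_K$ dominates the diagonal matrix with entries $p_j^{-4}$. Therefore
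\begin{equation}
\|P_kX\|^2\le\sum_{j\ge k}p_j^4\,p_j^{-13}\le p_k^{-8}.\label{eq:leak}
\end{equation}
This also holds trivially for $k=K+1$.
\vspace{4pt}

(3) \emph{Conclusion.} Put $x=H_k-P_{k+1}H_k$ and $z=A_k-P_{k+1}A_k$. Then $z\ne0$ and $\xi_k=z/\|z\|$. Applying~\eqref{eq:leak} to $H_k-H_{k+1}$, with $k+1$ in place of $k$, gives $\|P_{k+1}H_k\|\le\|H_{k+1}\|+p_k^{-4}$. Since $\|H_k\|^2=m_k+\|H_{k+1}\|^2\le1$, it follows that
\begin{equation*}
\|x\|^2\ge m_k-3p_k^{-4}.
\end{equation*}
By~\eqref{eq:close}, $\|x-z\|^2\le4\eta_k+3p_k^{-4}$. By hypothesis, $d_k=m_k-4\eta_k\ge9p_k^{-4}$. Hence
\begin{align*}
2\re\langle x,z\rangle&=\|x\|^2+\|z\|^2-\|x-z\|^2\\
&\ge\|z\|^2+d_k-6p_k^{-4}\ge2\|z\|\sqrt{d_k-6p_k^{-4}}.
\end{align*}
Since $z$ is orthogonal to the range of $P_{k+1}$, we have $\langle H_k,\xi_k\rangle=\langle x,z\rangle/\|z\|$. So $\re\langle H_k,\xi_k\rangle\ge\sqrt{d_k}-\sqrt6\,p_k^{-2}$.

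Finally, $\xi_k$ is a unit vector in the range of $P_k$. Thus~\eqref{eq:leak} gives $|\langle h[t]-H_k,\xi_k\rangle|\le p_k^{-4}$, and $\re\alpha_k\ge\sqrt{d_k}-3p_k^{-2}$. \epf

\end{document}
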